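# Power and Limits of Planning in Masked Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion model generates $n$ tokens in rounds. In each round a planner selects some masked positions, which are then filled independently from their conditional marginals. For a fixed alphabet of size $q$ we determine, up to a factor $\log\log n$, how many rounds the best planner needs in the worst case. Every distribution can be sampled with vanishing total variation error in $(1+o(1))\,n/\log_q n$ rounds. For some distributions, $o(n/(\log n\log\log n))$ rounds leave an error tending to one, even if the planner is adaptive, randomized and knows the target. For deterministic planners with $T$ rounds we also find the maximal Kullback-Leibler error up to an additive $O(\log n)$. It is approximately $\frac{n}{2T}\log q$.

## 1 Introduction

A masked diffusion model [3, 15] is a generative model for words of length $n$ over an alphabet $A$ with $q$ symbols. It has two parts. The *denoiser* returns the conditional distribution of each masked token given the revealed ones. The *planner* decides which positions are revealed next. Tokens revealed in the same round are drawn independently. This makes generation faster than autoregressive sampling, but it distorts the output. Much recent work keeps the trained denoiser fixed and reduces the distortion by better planning, see for example [4, 9].

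With the exact denoiser of a target $p$, a planner $\nu$ with $T$ rounds generates the distribution

$$
Q(x)=\sum_{(B_1,\dots,B_T)}\ \prod_{t=1}^T\Big[\nu\big(B_t\mid B_1,\dots,B_{t-1},x_{B_{<t}}\big)\prod_{i\in B_t}p\big(x_i\mid x_{B_{<t}}\big)\Big].
\tag{1}
$$

The sum runs over ordered partitions of $\{1,\dots,n\}$, with empty blocks allowed, and $B_{<t}=B_1\cup\dots\cup B_{t-1}$.

For $T=n$ one can achieve $Q=p$. For smaller $T$, revealing the positions in random order gives a Kullback-Leibler error of at most $(\lceil n/T\rceil-1)\log q$ [10], see also [12]. Optimal block sizes for random orders are studied in [5, 10]. For a general target these bounds do not give vanishing error even at two tokens per round.

In the other direction, Wen, Liang, Lu and Lin [16] prove lower bounds for all deterministic adaptive rules on several families of targets, with between $\log\log n$ and linearly many rounds. Such bounds do not carry over to randomized planners, because errors can cancel in the sum (1). The comparison of the two kinds of rules is the subject of [11]. Chen and Wang [6] prove a nearly linear query lower bound for samplers that see an unknown target through an approximate oracle. With an exact oracle, $\tilde O(\sqrt n)$ rounds suffice if one may verify and discard proposed tokens [1, 2], but these operations are not available in (1).

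This leaves two questions about what planning alone can achieve over a fixed alphabet:

- Does every target have a planner that reveals an unbounded number of tokens per round with vanishing error?
- Does every target have a planner that achieves a polynomial speedup, as verification does?

We show that the first answer is yes and the second is no. The speedup that can be guaranteed for all targets is $(\log n)^{1+o(1)}$.

Section 2 defines the errors that we study, and Section 3 collects facts about planners and random codes. Section 4 constructs a planner for an arbitrary target. Section 5 proves the lower bounds.

## 2 Sampling Error

The output of a masked diffusion model can differ from its target for three reasons:

1. The trained denoiser only approximates the conditional marginals.
2. Tokens revealed together are drawn independently.
3. The planner in use may be far from the best one.

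We isolate the second reason. The denoiser is exact, the planner may depend on $p$ in any way, and only rounds are counted. On conditions of probability zero the denoiser is fixed arbitrarily.

Let $\mathcal M_T(p)$ be the set of distributions (1), and let $\mathcal M^{\det}_T(p)$ be the subset generated by deterministic planners. Fixing the planner's private randomness shows that $\mathcal M_T(p)$ is the convex hull of $\mathcal M_T^{\det}(p)$. The maximal errors are

$$
E_{n,T}=\sup_p\ \min_{Q\in\mathcal M_T(p)}\mathrm{TV}(p,Q),
\qquad
D_{n,T}=\sup_p\ \min_{Q\in\mathcal M^{\det}_T(p)}D(p\|Q),
$$

where $\mathrm{TV}$ is the total variation distance and $D$ is the Kullback-Leibler divergence. Logarithms are natural unless a base is shown. Throughout, $q\ge2$ is fixed and $n$ is sufficiently large. Implied constants may depend on $q$ and on other fixed parameters, but never on the target or the planner.

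For nonnegative vectors put $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Then $h$ is a metric, and $h^2$ is jointly convex and does not increase under marginalization. For probability vectors, $\mathrm{TV}\le h$ and $h^2\le D$. We also use the pointwise inequality

$$
P\le 2Q+2(\sqrt P-\sqrt Q)^2. \tag{2}
$$

Hoeffding's inequality [8] is needed in the following form. Consider a sum of $r$ independent variables in $[0,\Lambda]$, or of $r$ draws without replacement from a list of numbers in $[0,\Lambda]$. It exceeds its mean by $rt$ with probability at most $\exp(-2rt^2/\Lambda^2)$.

## 3 Classes of Planners and Targets

### 3.1 Deterministic planners and cubical partitions

A *state* $s$ assigns symbols to $|s|$ positions. We identify it with the face of the cube $A^n$ that consists of its completions. If $p(s)>0$ and $B$ is a block of masked positions, write

$$
K(y)=p(X_B=y\mid s),\qquad K'(y)=\prod_{i\in B}p(X_i=y_i\mid s),\qquad y\in A^B.
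$$

These two distributions have the same one-position marginals, and $K'(y)\ge K(y)^{|B|}$.

A deterministic planner repeatedly partitions faces into smaller faces. The divergence splits along such partitions, as it does for the mixtures with disjoint supports in [14, Lemma 3.2]. This gives the following known identity, see [10, 16].

**Lemma 3.1.** *For a deterministic planner, $D(p\|Q)$ is the expectation over $X\sim p$ of the sum of $D(K\|K')$ over the rounds that lead to $X$.*

**Proof.** Each word $x$ determines its sequence of blocks. Along this sequence $p(x)=\prod K$ and $Q(x)=\prod K'$. Take logarithms and expectations. $\square$

### 3.2 Random orders

Let $X\sim p$, and let $\sigma$ be an independent uniform ordering of the positions. Let $s_k$ be the state that shows $X$ at $\sigma(1),\dots,\sigma(k)$. Besides the entropy $H$ we use the concave function $\Phi(\mu)=\sum_{a\in A}\sqrt{\mu(a)}$. For $0\le k<n$ put

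$$
H_k=\mathbb E\,H\big(p(X_{\sigma(n)}=\cdot\mid s_k)\big),\qquad
\Phi_k=\mathbb E\,\Phi\big(p(X_{\sigma(n)}=\cdot\mid s_k)\big).
$$

By Jensen's inequality both sequences are nonincreasing. They lie in $[0,\log q]$ and $[1,\sqrt q]$, respectively. Telescoping the first one is the idea behind the pinning lemma [13] and the bounds in [5, 10, 12]. For $j\le k$ and $B=\{\sigma(k+1),\dots,\sigma(k+r)\}$, symmetry and the chain rule give

$$
\mathbb E\,D\Big(p(X_B=\cdot\mid s_k)\,\Big\|\,\prod_{i\in B}p(X_i=\cdot\mid s_j)\Big)
=\sum_{l=k}^{k+r-1}(H_j-H_l)\le r\,(H_j-H_{k+r-1}). \tag{3}
$$

The second sequence gives better control of rare symbols. If $\mu'$ is a random distribution with mean $\mu$, then expanding the square shows that

$$
\mathbb E\sum_{a:\,\mu(a)>0}\frac{(\sqrt{\mu'(a)}-\sqrt{\mu(a)})^2}{\sqrt{\mu(a)}}=2\big(\Phi(\mu)-\mathbb E\,\Phi(\mu')\big). \tag{4}
$$

### 3.3 Random codes

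Our hard targets are mixtures of codes of different sizes. Codes of unknown size are used as hard instances in [5, 6]. Here the planner knows all the codes, so we need properties that hold for every way of choosing positions.

Let $C_k$ be a list of $q^k$ words, let $p_k$ be its empirical distribution, and put $Z_k(s)=q^{|s|}p_k(s)$. A *decision tree* starting at $s$ queries masked positions one at a time, choosing each position from the previous answers. If the answers are uniform, then $Z_k$ is a nonnegative martingale along the tree. One answer multiplies it by at most $q$. Set

$$
d=\lceil 6\log_q n\rceil,\qquad r_0=\lceil4\log_q\log n\rceil .
$$

**Lemma 3.2.** *There are lists $C_k$, $d\le k\le 2n$, with the following properties.*

1. *If $|s|\le k-d$, then $|Z_k(s)-1|\le n^{-2}$.*
2. *Let $k\le n$, $|s|=k-d$ and $r_0\le r\le d$. In every complete decision tree of depth $d-r$ starting at $s$, at most a fraction $d^{-2}$ of the leaves have $Z_k>2$.*

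The proof is in the Appendix.

## 4 What Planners Can Sample

**Theorem 4.1.** *Fix $\varepsilon>0$. If $T\ge(1+\varepsilon)\,n/\log_q n$, then $E_{n,T}=O(1/\log n)$.*

In particular, over a fixed alphabet no sequence of targets needs linearly many rounds.

The construction treats two kinds of dependence differently. Dependence that changes the probability of a pattern by a large factor is handled by slowing down. For blocks shorter than $\log_q n$ this is rarely necessary. The remaining dependence is weak. Its effects can add up along each fixed order, but they cancel when the order is averaged out.

Choose $\delta\in(0,1)$ with $(1+\varepsilon)(1-\delta)>1$, and put

$$
b=\lfloor(1-\delta)\log_q n\rfloor,\qquad m=b^{12},\qquad w=b^{14},\qquad\eta=b^{-35}.
$$

Consider a state $s$ with $p(s)>0$ and a block $B$ of size $b$. Call $y\in A^B$ *regular* if $K(y)>0$ and $|K'(y)/K(y)-1|\le\eta$. Call the block *safe* if

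$$
e(s,B):=\sum_{y\text{ not regular}}\big(\sqrt{K(y)}-\sqrt{K'(y)}\big)^2\le\frac\eta n .
$$

At states of probability zero, all blocks count as unsafe.

**The planner.** Draw a uniform order. Cut it into *windows* of $w$ positions and a remainder of fewer than $w$ positions. Cut the first $w-m$ positions of each window into $J=(w-m)/b$ blocks of size $b$. Then proceed along the order. A safe block is revealed in one round. Unsafe blocks, the last $m$ positions of each window, and the remainder are revealed one position per round.

Two lemmas control the speed and the error of this planner.

**Lemma 4.2.** *In the setting of Section 3.2,*

$$
\sum_{k=0}^{n-b}\Pr\big(\{\sigma(k+1),\dots,\sigma(k+b)\}\text{ is unsafe at }s_k\big)=O(nb^{-21}).
$$

**Lemma 4.3.** *Let $\mathcal W$ be the sequence of windows, each regarded as an unordered set. Let $Q^{\mathcal W}$ be the output distribution given $\mathcal W$. Then $\mathbb E\,D(p\|Q^{\mathcal W})=O(b^{-6})$.*

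**Proof of Lemma 4.2.** Put $r=b^2$ and $\theta=b^{-120}$. The terms with $k<r$ contribute at most $r$, so fix $k\ge r$.

Let $B$ be the block in question, with distributions $K,K'$ at $s_k$. Let $R$ be the set of the $r$ positions that precede it, and let $V=R\cup B$. Write $P=p(X_V=\cdot\mid s_{k-r})$, and let $\mu=\prod_{i\in V}\mu_i$ be the product of the marginals of $P$. Subscripts denote marginals. Define

$$
\rho=\sum_{i\in B}h^2(K'_i,\mu_i),\qquad
\gamma_k=(H_{k-r}-H_{k+b-1})+(\Phi_{k-r}-\Phi_{k+b-1}).
$$

Telescoping gives $\sum_k\gamma_k=O(b^2)$. By (3),

$$
\mathbb E\rho,\ \ \mathbb Eh^2(K,K'),\ \ \mathbb Eh^2(K,\mu_B),\ \ \mathbb Eh^2(K',\mu_B)\ \le\ b\gamma_k,
\qquad \mathbb Eh^2(P,\mu)\le(r+b)\gamma_k. \tag{5}
$$

Call a symbol $a$ *rare* at position $i$ if $\mu_i(a)<\theta$, and put

$$
\xi_i(a)=\min\{\log(1/\mu_i(a)),\,\log(1/\theta)\}.
$$

Then $0\le\xi_i\le120\log b$, and the mean of $\xi_i$ under $\mu_i$ is at most $\log q$. Call $y\in A^B$ *light* if $\sum_{i\in B}\xi_i(y_i)>(1+\delta)b\log q$.

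Each use of Hoeffding's inequality below gives a bound $\kappa=\exp(-cb/\log^2b)$, for a suitable constant $c>0$. This is smaller than any fixed power of $1/b$. In particular, $\mu_B(\text{light})\le\kappa$.

*Step 1: a likely event.* Let $\mathcal G$ be the event that

$$
\text{(a)}\quad\sum_{i\in R}\xi_i(X_i)\le(1+\delta/3)\,r\log q,
\qquad
\text{(b)}\quad\rho\le \frac{b^{24}}n\ \text{ and }\ h^2(K,K')\le \frac{b^{24}}n .
$$

By Hoeffding's inequality under $\mu$, together with (2) and (5), condition (a) fails with probability at most $2\kappa+2(r+b)\gamma_k$. By Markov's inequality, (b) fails with probability at most $2nb^{-23}\gamma_k$. Hence $\sum_k\Pr(\mathcal G^c)=O(nb^{-21})$.

*Step 2: on $\mathcal G$, every irregular pattern is light or contains a rare symbol.* Suppose that $y$ has no rare symbol. By Cauchy-Schwarz, the numbers $z_i=\sqrt{K'_i(y_i)/\mu_i(y_i)}-1$ satisfy $\sum_i|z_i|\le\sqrt{b\rho/\theta}=o(1)$. Thus $|\prod_i(1+z_i)-1|\le2\sum_i|z_i|$, and

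$$
\big(\sqrt{K'(y)}-\sqrt{\mu_B(y)}\big)^2\le\frac{4b\rho}{\theta}\,\mu_B(y). \tag{6}
$$

In particular, $K'(y)\ge\mu_B(y)/2$. If $y$ is also not light, then $\mu_B(y)\ge q^{-(1+\delta)b}\ge n^{\delta^2-1}$. Consequently

$$
\big(\sqrt{K(y)/K'(y)}-1\big)^2\le \frac{h^2(K,K')}{K'(y)}\le 2b^{24}n^{-\delta^2},
$$

and $y$ is regular. This is the step that limits the block size.

*Step 3: rare symbols.* Let $L$ be $K$ or $K'$, and let $i\in B$. Factor $L(y)=L(y_{-i})L(y_i\mid y_{-i})$ and replace one factor at a time. This gives

$$
\sum_{y:\,y_i\text{ rare}}\big(\sqrt{L(y)}-\sqrt{\mu_B(y)}\big)^2
\le2\sum_{y_{-i}}L(y_{-i})\sum_{a\text{ rare}}\big(\sqrt{L(a\mid y_{-i})}-\sqrt{\mu_i(a)}\big)^2+2q\theta\,h^2(L,\mu_B).
$$

For $L=K$, the distribution $L(\cdot\mid y_{-i})$ is the conditional law of $X_i$ given $s_k$ and the rest of the block. For $L=K'$, it is the conditional law of $X_i$ given $s_k$. In both cases its mean, given $s_{k-r}$ and $\sigma$, is $\mu_i$.

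By (4), the first term on the right has expectation at most $4\sqrt\theta\,\gamma_k$. By (5), the second has expectation at most $2q\theta b\gamma_k$. The sum over $i\in B$ is $O(b\sqrt\theta\,\gamma_k)$.

*Step 4: light patterns.* On $\mathcal G$, inequality (6) shows that light patterns without rare symbols contribute at most $4\kappa b\rho/\theta$ to $h^2(K',\mu_B)$.

For $K$, let $\sum'$ run over the pairs $(u,y)\in A^R\times A^B$ such that $u$ satisfies (a) and $y$ is light. On $\mathcal G$, the expected contribution of light patterns to $h^2(K,\mu_B)$ is at most

$$
\begin{aligned}
\mathbb E\sum\nolimits'\Big(\sqrt{P(u,y)}-\sqrt{P_R(u)\mu_B(y)}\Big)^2
\le{}&2\,\mathbb E\sum\nolimits'\Big(\sqrt{P(u,y)}-\sqrt{\mu(u,y)}\Big)^2\\
&+2\kappa\,\mathbb Eh^2(P_R,\mu_R).
\end{aligned}
$$

In the first term, fix $s_{k-r}$, the set $V$ and a word $x\in A^V$. The number $(\sqrt{P(x)}-\sqrt{\mu(x)})^2$ does not depend on how $V$ is split into $R$ and $B$, and $B$ is a uniform $b$-subset of $V$. If some split satisfies (a), then the average of $\xi_i(x_i)$ over $V$ is at most

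$$
(1+\delta/3)\log q+\frac{120\log b}{b}\le(1+\delta/2)\log q .
$$

By Hoeffding's inequality without replacement, $x_B$ is then light with probability at most $\kappa$. So the first term is at most $2\kappa\,\mathbb Eh^2(P,\mu)$.

*Step 5: summation.* Combine Steps 2–4 with (5) and with

$$
(\sqrt K-\sqrt{K'})^2\le2(\sqrt K-\sqrt{\mu_B})^2+2(\sqrt{K'}-\sqrt{\mu_B})^2 .
$$

This gives $\mathbb E[e(s_k,B)\mathbf 1_{\mathcal G}]=O(b^{-59}\gamma_k)$. By Markov's inequality,

$$
\sum_k\Pr(\mathcal G\text{ holds and }B\text{ is unsafe})=\frac n\eta\,O(b^{-57})=O(nb^{-22}).
$$

Adding the bound from Step 1 proves the lemma. $\square$

**Proof of Lemma 4.3.** Consider a window $W$ and a state $s$ at its start, with $p(s)>0$. Put $P=p(X_W=\cdot\mid s)$. Within this proof, $Q_\pi$ denotes the distribution generated on $W$ when its internal order is $\pi$, and $Q=\mathbb E_\pi Q_\pi$.

Given $\mathcal W$, the internal orders are independent and uniform. By the chain rule, $\mathbb E\,D(p\|Q^{\mathcal W})$ is therefore the sum over windows of $\mathbb E\,D(P\|Q)$, where $s$ is drawn from $p$.

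*Step 1: removing irregular patterns.* For a safe block and a regular pattern put $g(y)=K'(y)/K(y)-1$. In all other cases put $g(y)=0$. Define

$$
\widetilde Q_\pi(x)=P(x)\prod_{t=1}^J(1+g_t),\qquad\widetilde Q=\mathbb E_\pi\widetilde Q_\pi,
$$

where $g_t$ is evaluated at the $t$-th block of $\pi$ and the corresponding parts of $x$. These vectors need not be normalized. Since $|g|\le\eta$, every partial product is within $2w\eta$ of $1$, and so lies in $[1/2,2]$.

On an unsafe block the sampler uses $K$, which equals $K(1+g)$. On a safe block it uses $K'$, and $h^2(K',K(1+g))\le\eta/n$.

Replace the sampler's block distributions by $K(1+g)$ one at a time, from first to last. At each replacement the preceding factors have total mass at most $2$, and the following factors are probability kernels. Each replacement thus moves the vector by at most $\sqrt{2\eta/n}$ in the metric $h$. Together with convexity, this gives

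$$
h^2(Q_\pi,\widetilde Q_\pi)\le\zeta,\qquad h^2(Q,\widetilde Q)\le\zeta,\qquad\text{where }\zeta=\frac{2w^2\eta}{n}=\frac{2b^{-7}}{n}. \tag{7}
$$

We record for later use that

$$
\mathrm{TV}(P,Q_\pi)\le h(P,\widetilde Q_\pi)+\sqrt\zeta=O(b^{-21}). \tag{8}
$$

*Step 2: averaging over one block.* This is a variant of the variance computation for degenerate $U$-statistics [7]. Fix a state $u$ of positive probability at the start of a block. Let $M$ be the set of masked positions in $W$, so that $|M|\ge m$. Put $P^u=p(X_M=\cdot\mid u)$, and let $\mu$ be the product of its marginals. Norms and inner products in this step are those of $L^2(\mu)$.

For a uniform $b$-subset $B\subseteq M$, define

$$
G(x)=\mathbb E_B\,g_B(x_B),\qquad\tau=\mathbb E_B\,h^2(K,K'),\qquad f_B=\frac{g_B}{1+g_B}.
$$

Note that $\mu_B=K'$. On regular patterns of safe blocks $f_B=1-K/K'$, and elsewhere $f_B=0$. Hence

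$$
\|f_B\|^2\le5h^2(K,K'),\qquad|g_B-f_B|\le\eta|f_B|.
$$

Let $B$ be safe, $i\in B$ and $a\in A$. The sum of $K'(y)-K(y)$ over all $y$ with $y_i=a$ is zero, since the marginals agree. The sum over regular patterns is therefore minus the sum over irregular ones. By Cauchy-Schwarz,

$$
\Big(\sum_{\substack{y\text{ regular}\\ y_i=a}}\big(K'(y)-K(y)\big)\Big)^2
\le4\mu_i(a)\sum_{\substack{y\text{ not regular}\\ y_i=a}}\big(\sqrt{K(y)}-\sqrt{K'(y)}\big)^2 .
$$

Divide by $\mu_i(a)$ and sum over the symbols with $\mu_i(a)>0$. This gives $\|\mathbb E_\mu[f_B\mid x_i]\|^2\le4\eta/n$, and hence also $(\mathbb E_\mu f_B)^2\le4\eta/n$. For unsafe blocks both bounds are trivial.

Now take independent blocks $B,B'$. Under $\mu$, the functions $f_B$ and $f_{B'}$ are independent given $x_{B\cap B'}$. If $|B\cap B'|\le1$, it follows that $\langle f_B,f_{B'}\rangle\le4\eta/n$. Given either block, the event $|B\cap B'|\ge2$ has probability at most $b^4/m^2=b^{-20}$. On that event we use $2\langle f_B,f_{B'}\rangle\le\|f_B\|^2+\|f_{B'}\|^2$. Therefore

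$$
\|\mathbb E_Bf_B\|^2\le5b^{-20}\tau+4\eta/n .
$$

Moreover, $\|G-\mathbb E_Bf_B\|^2\le5\eta^2\tau$. Since $|G|\le\eta$, inequality (2) transfers these bounds from $\mu$ to $P^u$:

$$
\mathbb E_{P^u}G^2=O\big(b^{-20}\tau+\eta/n+\eta^2h^2(P^u,\mu)\big). \tag{9}
$$

*Step 3: summing over blocks.* Fix $x$ with $P(x)>0$. Telescope the product that defines $\widetilde Q_\pi$, and average over the $t$-th block given the earlier ones. This yields

$$
\frac{\widetilde Q(x)}{P(x)}-1=\sum_{t=1}^J\mathbb E_\pi\Big[G_t(x)\prod_{l<t}(1+g_l)\Big],
$$

where $G_t$ is the function from Step 2 at the state before block $t$. Consequently

$$
h^2(P,\widetilde Q)\le\mathbb E_P\big(\widetilde Q/P-1\big)^2\le4J\sum_{t=1}^J\mathbb E_{P,\pi}\,G_t^2 .
$$

Sum (9) over all blocks of all windows. By (3), the expectations of $\tau$ add up to at most $b\log q$, and those of $h^2(P^u,\mu)$ add up to at most $Jw\log q$. There are at most $n$ blocks, and $J\le b^{13}$. Hence

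$$
\sum_{\text{windows}}\mathbb E\,h^2(P,\widetilde Q)=O\big(b^{13}(b^{-19}+\eta+\eta^2w^2)\big)=O(b^{-6}). \tag{10}
$$

*Step 4: passing to the divergence.* Let $\mathcal B=\{x:Q(x)<P(x)/4\}$. Write $D(P\|Q)=\sum_x\big(P\log(P/Q)-P+Q\big)$, and use $t^2-1-2\log t\le5(t-1)^2$ for $t\ge1/2$. This gives

$$
D(P\|Q)\le5h^2(P,Q)+\sum_{x\in\mathcal B}P(x)\log\frac{P(x)}{Q(x)} .
$$

Since $\widetilde Q\ge P/2$, inequality (7) implies $P(\mathcal B)\le25\zeta$. Since $K'\ge K^b$ in every block, we have $Q\ge P^b$. By Jensen's inequality the last sum is therefore at most

$$
b\,P(\mathcal B)\log\frac{q^w}{P(\mathcal B)}=O(bw\zeta).
$$

Thus $D(P\|Q)\le10h^2(P,\widetilde Q)+O(bw\zeta)$. There are at most $n/w$ windows, and $nb\zeta=2b^{-6}$. The lemma now follows from (10). $\square$

**Proof of Theorem 4.1.** By Lemma 4.3, the joint law of $\mathcal W$ and the output is within total variation distance $O(b^{-3})$ of the law of $(\mathcal W,X)$. It remains to bound the number of rounds in an actual run of the sampler.

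For a window $W$ with initial state $s$, let $\varphi(s,W)$ be the probability that the sampler meets an unsafe block in $W$. The sum $\sum\varphi$ over all windows is a function of $\mathcal W$ and the output, with values in $[0,n/w]$. By (8) and Lemma 4.2, its expectation under the law of $(\mathcal W,X)$ is $O(nb^{-21})=O(b^{-7}n/w)$. Its expectation under the sampler is therefore $O(b^{-3}n/w)$.

The latter expectation equals $\mathbb EF$, where $F$ is the number of windows in which the sampler meets an unsafe block. By Markov's inequality, $wF\le n/b^2$ with probability $1-O(1/b)$. In that case the number of rounds is at most

$$
\frac nb+\frac{nm}{w}+w+wF=(1+o(1))\frac nb<T .
$$

Modify the planner so that it reveals all remaining positions in round $T$. This changes the output distribution by $O(1/b)$ in total variation, which proves the theorem. $\square$

## 5 Maximal Sampling Errors

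The speedup in Theorem 4.1 is optimal up to a factor $\log\log n$.

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there is a constant $c>0$ such that $E_{n,T}>\varepsilon$ for all large $n$ and all $T\le c\,n/(\log n\log\log n)$. Hence the least $T$ with $E_{n,T}\le\varepsilon$ satisfies*

$$
\frac{c\,n}{\log n\,\log\log n}\ \le\ T\ \le\ (1+o(1))\frac{n}{\log_q n}.
$$

For deterministic planners we can describe the whole trade-off between rounds and divergence. A *schedule*  is a sequence of integers $0=t_0\le\dots\le t_T=n$. Write $t(k)$ for its smallest entry that is at least $k$, and define

$$
V_{n,T}=\max_\alpha\ \min_{t}\ \sum_{k=1}^n\alpha_k\,(t(k)-k),
$$

where $\alpha$ ranges over probability vectors and $t$ over schedules.

**Theorem 5.2.** *For all large $n$ and all $2\le T\le n$,*

$$
V_{n,T}\log q-8\log n\le D_{n,T}\le V_{n,T}\log q,
\qquad
\frac n{2T}-\frac12\le V_{n,T}\le\frac{n}{2(T-1)} .
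$$

*The lower bound on $D_{n,T}$ remains valid if the exact marginals are replaced by an arbitrary denoiser.*

The upper bound follows from the error formula of [5, 10] and needs only a fixed order. Thus adaptivity lowers the maximal divergence of deterministic planners by at most $O(\log n)$. For $1\ll T\ll n/\log n$ we obtain $D_{n,T}\sim\frac n{2T}\log q$.

In both proofs we list the positions of each block in increasing order. A deterministic planner then becomes a decision tree with states $s_0,s_1,\dots,s_n$. Each token is drawn from the marginal computed at the start of its round.

**Proof of Theorem 5.1.** Put $\beta=(1-\varepsilon)/3$ and $\lambda=(1-\beta)/\beta\ge1$. Let $N=\lfloor n/(3d)\rfloor-1$ and $k_j=3dj$. With the codes of Lemma 3.2 and the uniform distribution $U$, take the target

$$
p=\beta U+\frac{1-\beta}{N}\sum_{j=1}^Np_{k_j}.
$$

The union $\mathcal C$ of these $N$ codes has $p(\mathcal C)\ge1-\beta$. We show that every deterministic planner satisfies

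$$
Q(\mathcal C)=O(T\ell/N)+o(1),\qquad\text{where }\ell=2r_0=\Theta(\log\log n). \tag{11}
$$

The same bound then holds on the convex hull $\mathcal M_T(p)$. For small $c$ it gives $Q(\mathcal C)\le\beta$, so that $\mathrm{TV}(p,Q)\ge1-2\beta>\varepsilon$.

*Step 1: stages and alarms.* Put $R_j(s)=\lambda Z_{k_j}(s)/N$. Then

$$
p(s)=\beta q^{-|s|}\Big(1+\sum_jR_j(s)\Big). \tag{12}
$$

*Stage $j$* is the passage from size $k_j-d$ to size $k_j+d$. It is *visited* if some round starts at a size in $[k_j-d,k_j+d)$. At most $T$ stages are visited. Whether a stage is visited is known on entering it, because the end of the current round is known.

Let $m_j=k_j+\lceil\log_qN\rceil$. From size $m_j$ on, a single compatible word of $C_{k_j}$ makes $R_j\ge1$. In stage $j$ use the thresholds

$$
\omega_v=\begin{cases}1/d,&v<m_j-\ell,\\ 1/\ell,&v\ge m_j-\ell,\end{cases}
$$

which are nondecreasing in the size $v$.

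A visited stage raises an *alarm* as soon as $R_j(s_v)\ge\omega_v$. An unvisited stage raises an alarm at its end if a word of $C_{k_j}$ is still compatible with the state. After a stage without an alarm, no word of its code is compatible. Hence $Q(\mathcal C)$ is at most the probability of an alarm. We stop the process at the first alarm.

*Step 2: comparison with uniform tokens.* Let a round start at $s$, before any alarm. Codes of completed stages contribute nothing to (12). For codes of stages not yet entered, one more token multiplies $R_j$ by at most $1+3n^{-2}$, by Lemma 3.2(1). For the current stage, if there is one, the factor is at most $q$. Therefore

$$
p(X_i=a\mid s)\le\frac{1+3n^{-2}+qR}{q}, \tag{13}
$$

where $R=R_j(s)<\omega_{|s|}$ if the round starts in stage $j$, and $R=0$ if it starts outside all stages.

In particular, $R\le1/\ell$ always. Given the history at the entry to a stage, the probability of any stopped path through that stage exceeds its probability under uniform tokens by a factor of at most

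$$
(1+2q/\ell)^{2d}=n^{o(1)}. \tag{14}
$$

Under uniform tokens, $R_j$ is a nonnegative martingale that enters stage $j$ with value at most $2\lambda/N$. By the maximal inequality,

$$
\Pr\nolimits_U(R_j\text{ reaches }\omega)\le\frac{2\lambda}{N\omega}. \tag{15}
$$

*Step 3: unvisited stages.* At most $2q^d$ words of $C_{k_j}$ are compatible at the entry to stage $j$. Under uniform tokens each of them survives the stage with probability $q^{-2d}$. By (14), an unvisited stage raises an alarm with probability at most $n^{-6+o(1)}$. The sum over stages is $o(1)$.

*Step 4: bias inherited from an earlier stage.* Call a visited stage *tainted* if its first token belongs to a round that started in an earlier stage $l$, at a state with $R_l\ge1/d$. This is known on entering the stage. Each stage $l$ taints at most one visited stage, since a new round starts in every visited stage.

By (14) and (15), the conditional probability that $R_l$ reaches $1/d$ during stage $l$ is at most $n^{-1+o(1)}$. So the expected number of tainted stages is at most $n^{o(1)}$. By the same two inequalities, each tainted stage raises an alarm with conditional probability at most $n^{-1+o(1)}$. The total contribution is $o(1)$.

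*Step 5: the remaining visited stages.* In an untainted visited stage, the token that follows size $v$ satisfies (13) with $R\le\omega_v$. An alarm, if there is one, occurs by size $m_j$. Along a path that ends in an alarm, the factor (14) can therefore be replaced by

$$
\exp\big(2d(3n^{-2}+q/d)+\ell\cdot q/\ell\big)\le e^{3q+1}.
$$

It suffices to bound the probability of an alarm under uniform tokens. By (15), an alarm at threshold $1/\ell$ has probability at most $2\lambda\ell/N$.

Consider alarms at threshold $1/d$, and suppose that $Z_{k_j}\le2$ throughout the stage up to size $k_j-r_0$. Then $R_j<1/d$ up to that size, and at most $2q^{r_0}$ words remain compatible afterwards. For $k_j-r_0\le v<m_j-\ell$ this gives

$$
R_j(s_v)\le\frac\lambda N\,2q^{r_0}q^{v-k_j}\le2\lambda q^{r_0-\ell}\le\frac{2\lambda}{\log^4n}<\frac1d .
$$

An alarm at threshold $1/d$ thus requires $Z_{k_j}$ to exceed $2$ by size $k_j-r_0$. By Lemma 3.2(2) and a union bound over at most $d$ sizes, this has probability at most $1/d$. At the first such moment $R_j\le2q\lambda/N$. By the maximal inequality, $R_j$ then reaches $1/d$ with conditional probability at most $2q\lambda d/N$. These alarms therefore have probability at most $2q\lambda/N$.

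Each untainted visited stage thus raises an alarm with conditional probability $O(\ell/N)$. There are at most $T$ such stages on every path. Together with Steps 3 and 4, this proves (11). $\square$

**Proof of Theorem 5.2.** Use a schedule $t$ with a uniformly random order. By Lemma 3.1 and (3), the divergence, averaged over the order, equals

$$
\sum_{k=1}^{n-1}(H_{k-1}-H_k)(t(k)-k).
$$

The coefficients are nonnegative and sum to at most $\log q$. Hence some schedule and some fixed order give a divergence of at most $V_{n,T}\log q$.

For the lower bound, let $\alpha$ attain $V_{n,T}$ and put $p=\sum_k\alpha_kp_{k+d}$. Then

$$
H(p)\le\sum_k\alpha_k(k+d)\log q+\log n .
$$

Fix a deterministic planner and any denoiser. Let $t_x$ be the schedule that is followed on the way to $x$.

Draw $x$ from $p_{k+d}$, and consider a round that starts at a size less than $k$. By Lemma 3.2(1), given the state, every symbol has probability at most $(1+3n^{-2})/q$ at every masked position. Each token of this round therefore has expected logarithmic loss at least $\log q-3n^{-2}$, whatever the denoiser predicts. These rounds contain exactly $t_x(k)$ tokens, and all other losses are nonnegative.

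The number $t_x(k)$ is determined by the first $k-1$ answers in the decision tree. By Lemma 3.2(1), its expectation under $p_{k+d}$ is at least $1-n^{-2}$ times its expectation under $U$. It follows that

$$
\mathbb E_p[-\log Q]\ \ge\ \log q\cdot\mathbb E_{x\sim U}\sum_k\alpha_kt_x(k)-O(1/n)
\ \ge\ \Big(V_{n,T}+\sum_k\alpha_kk\Big)\log q-O(1/n).
$$

Subtract $H(p)$ and use $d\log q\le6\log n+\log q$. This gives $D(p\|Q)\ge V_{n,T}\log q-8\log n$.

It remains to estimate $V_{n,T}$. For uniform $\alpha$, a schedule with block sizes $b_i$ has value

$$
\frac1{2n}\sum_ib_i(b_i-1)\ge\frac n{2T}-\frac12 .
$$

For the upper estimate, let $a=\lceil n/(T-1)\rceil$. Place the interior entries of the schedule at all numbers in $\{1,\dots,n-1\}$ that lie in a uniformly random residue class modulo $a$. There are at most $T-1$ of them, and $\mathbb E[t(k)-k]\le(a-1)/2\le\frac{n}{2(T-1)}$ for every $k$. $\square$

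## 6 Conclusion

We studied which distributions a masked diffusion model can sample when its denoiser is exact and only its planner is optimized. Over a fixed alphabet, every target can be generated at $(1-o(1))\log_qn$ tokens per round with vanishing error. Some targets allow no more than $O(\log n\log\log n)$ tokens per round at any nontrivial accuracy. For deterministic planners, the maximal divergence agrees with that of fixed orders up to an additive $O(\log n)$.

These results concern expressive power. The planner of Section 4 uses joint conditional probabilities, whose computation we do not count, and its guarantees are asymptotic. The lower bounds apply to the samplers (1), which neither remask tokens nor inspect them before committing. We do not know whether the factor $\log\log n$ can be removed, or whether Theorem 4.1 holds for deterministic planners.

## A Appendix

**Proof of Lemma 3.2.** Draw all words independently and uniformly. We use the Chernoff bounds for a binomial variable $Y$ with mean $M$:

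$$
\Pr(|Y-M|>tM)\le2e^{-t^2M/3}\quad(0<t\le1),\qquad\Pr(Y>2M)\le e^{-M/3}.
$$

If $|s|\le k-d$, then the number of words of $C_k$ in the face $s$ is binomial with mean at least $q^d\ge n^6$. So property 1 fails for $(k,s)$ with probability at most $2e^{-n^2/3}$. There are at most $2n(q+1)^n$ such pairs, and the total failure probability is $o(1)$.

For property 2, fix $k$, $s$ and $r$, and let $L=q^{d-r}$ be the number of leaves. There are at most $n^L$ decision trees, and each has $2^L$ sets of leaves. The leaves are disjoint faces, each containing $q^r$ words in expectation. If a given set of more than $L/d^2$ leaves all have $Z_k>2$, then their union contains more than twice its expected number of words. This has probability at most $\exp(-q^d/(3d^2))$.

Since $q^r\ge\log^4n$, we have $L\log(2n)\le q^d/(6d^2)$ for large $n$. A union bound over trees and sets of leaves therefore gives a failure probability of at most $\exp(-n^6/(6d^2))$. The sum of this bound over $k$, $s$ and $r$ is $o(1)$. Hence both properties hold simultaneously with positive probability. $\square$
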